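\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Uniformly Most Powerful Detection of Signal Regions Using Scan Statistics in Whole Genome Association Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The power of a genome scan depends on the signs, sizes and sparsity of the effects in a signal region, which are unknown. We show that not knowing them costs no power asymptotically. For Gaussian score statistics under general linkage disequilibrium (LD), one scan procedure has, up to $o(1)$ and at the same sample size, the power of the best test that is told the effect distribution and the length of the region. This holds simultaneously for all effect distributions, from infinitesimal effects to single genome-wide significant variants. We then compute where detection becomes possible. The boundary is given by an explicit series in the moments of the effects and LD scores of all orders, together with a term for large effects. The mean and quadratic scan statistics correspond to the first two terms of the series. A Hermite scan statistic attains this boundary for every effect distribution in almost linear time. For bounded effects and sufficiently long windows, we obtain the multi-variant Bayes factor in closed form up to a factor $1+o_P(1)$, derive the exact optimal power curve, and show that the Hermite scan attains the whole curve.
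\end{abstract}

\section{Introduction}

Most variants found by whole genome sequencing are too rare to be tested one at a time. Evidence is therefore pooled over regions, for example by burden tests or by the Sequence Kernel Association Test (Wu et al.\ 2011). Outside genes there are no natural regions, and one scans the genome with windows of many sizes.

The mean scan (M-SCAN) attains the detection boundary when the test statistics are independent and all effects in a region are equal (Arias-Castro et al.\ 2005; Jeng et al.\ 2010). Li, Liu and Lin (2017) introduced a quadratic scan (Q-SCAN) that allows for linkage disequilibrium (LD), mixed signs and neutral variants, and gave a sufficient condition for its consistency. In their simulations neither procedure always wins: the outcome depends on the signs and the sparsity of the effects. This raises two questions. What is the greatest power available for a given genetic architecture and LD pattern? Can one procedure have that power for all architectures at once?

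Existing theory answers parts of the first question. For independent noise, Cai and Yuan (2014) found the detection rate for arbitrary segments up to constants, and Chan and Walther (2015) found the boundary for aligned sparse signals of one common size. Zheng and Wang (2026) obtained the adaptive risk up to $o(1)$ for blocks from a given menu of shapes, also with independent noise. For a single prespecified set, sparse boundaries were derived by Ingster (1997) and Donoho and Jin (2004), for general mixtures by Cai and Wu (2014), and under correlation by Hall and Jin (2010), Arias-Castro et al.\ (2011) and Wu et al.\ (2014). For genome scans under LD, Zhang et al.\ (2023) and Wang et al.\ (2025) proved consistency of binary search procedures under weaker dependence conditions than those of Q-SCAN.

In this paper, we answer both questions when the standardized effects in the region are independent draws from an unknown distribution. We show that a Bayes scan (B-SCAN) is asymptotically uniformly most powerful. This is stronger than attaining a detection boundary, since no increase in signal strength is allowed and the optimal power may lie anywhere between $0$ and $1$. We next give the boundary in closed form for every effect distribution, and attain it by a fast Hermite scan (H-SCAN). For bounded effects and long windows we evaluate the optimal power itself and show that H-SCAN attains it.

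Two inequalities drive the proofs. The first shows that a Gaussian log Bayes factor of size $x$ cannot concentrate on a scale finer than $\sqrt{x}$. In a genome of $p$ variants, one can therefore average over $\exp\{o(\sqrt{\log p})\}$ priors without loss of power. The second bounds the expected log Bayes factor under LD by one-dimensional integrals. It adapts successive cancellation from multiuser information theory (Cover and Thomas 2006); see also Kong et al.\ (1994).

Section 2 sets out the model and the procedures. Section 3 states their asymptotic properties, Section 4 compares them with earlier procedures, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{The Statistical Model and the Scan Statistics for Signal Detection}

\subsection{Summary Statistics and Signal Regions}

Let $Z=(Z_1,\dots,Z_p)^T$ be the standardized marginal score statistics. We assume
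\begin{equation}
Z\sim N(R\beta,R),
\end{equation}
where the LD matrix $R$ is a known correlation matrix, possibly singular. The standardized causal effects $\beta_j$ are proportional to the square root of the sample size. The model is exact for a Gaussian trait with known variance, and is the usual approximation otherwise.

Write $\ell=\log p$ and fix a constant $K\geq1$. A \emph{window} is an interval $I$ with $L_{\min}\le |I|\le L_{\max}$. Under the null distribution $\P_0$, $\beta=0$. Under $\P_{I,G}$, the $\beta_j$ with $j\in I$ are independent with distribution $G$, and the others are zero. The distribution $G$ may depend on $p$ and ranges over
\[
\cG=\big\{\text{all distributions on }[-K\sqrt\ell,K\sqrt\ell]\big\}.
\]
The bound on the support is mild, as one effect of size $\sqrt{2\ell}$ already reaches genome-wide significance. The likelihood ratio of $\P_{I,G}$ to $\P_0$ is the Bayes factor
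\[
\Lambda=\Lambda_{I,G}=\E_\beta\,\cL_\beta(Z),\qquad \cL_b(z)=\exp(b^Tz-b^TRb/2).
\]
We define the \emph{power envelope} by $\Pi(I,G)=\P_{I,G}(\Lambda_{I,G}>p)$.

A scan procedure \emph{selects} the windows whose statistic exceeds a threshold, and rejects the null hypothesis if it selects any. The searching algorithm of Li, Liu and Lin (2017) then reports a region overlapping each selected window. The family-wise error rate is controlled at a level $\alpha\in[1/\ell,1)$.

\subsection{The Bayes Scan Procedure}

For a window of length $L$, put $k=\lfloor\ell^{2/5}\rfloor$ and $Q=\lceil L\ell\rceil$. Take the grid of multiples of $1/Q$ in $[-K\sqrt\ell,K\sqrt\ell]$. Let $\cP$ be the finite set of priors on $\beta_I$ of the following form. At most $k$ specified coordinates take specified grid values. The others are independent draws from one distribution that has at most $k$ atoms, all on the grid, with masses that are multiples of $1/Q$. B-SCAN selects $I$ if
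\begin{equation}
B(I)=\frac1{|\cP|}\sum_{\nu\in\cP}\int\cL_b(Z)\,\nu(db)>\frac{pL_{\max}}{\alpha}.
\end{equation}

\subsection{The Hermite Scan Procedure}

For a window $I$ of length $L\gg\ell$, define
\[
N=L/\ell,\qquad \tau=\sqrt{2\log N},\qquad D=\big\lceil\tau^2/\sqrt{\log\tau}\,\big\rceil,\qquad s_d=\sum_{j,k\in I}R_{jk}^d .
\]
Here $s_2$ is the sum of the within-window LD scores (Bulik-Sullivan et al.\ 2015), and $s_d$ is its analogue of order $d$.

Let $\He_d$ be the monic Hermite polynomials and let $\xi_0\sim N(0,1)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3,3]$ and $0$ outside $[-4,4]$. For $d=1,2$, set $h_d=\He_d$ and $\tilde s_d=s_d$. For $d\ge3$, set
\[
h_d(z)=\He_d(z)\chi(z/\tau)-\E\{\He_d(\xi_0)\chi(\xi_0/\tau)\},\qquad \tilde s_d=s_d+LN^{-1/3}.
\]
Define $V_d(z)=\sum_{j\in I}h_d(z_j)/\sqrt{d!\,\tilde s_d}$, with $V_1=0$ if $s_1=0$. Then $V_1(Z)$ and $V_2(Z)$ are the M-SCAN and Q-SCAN statistics of the standardized scores. We add the squares of the $V_d$, as in the smooth test of Neyman (1937), after subtracting any large effects:
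\begin{equation}
T_1(I)=\max_b\Big[\log\cL_b(Z)-\pen(b)+\min\Big\{2\ell,\ \frac12\sum_{d=1}^DV_d(Z-Rb)^2\Big\}\Big].
\end{equation}
The maximum is over vectors $b$ supported on subsets of $\{j\in I:|Z_j|>u_*\}$, where $u_*=\lceil\tau\rceil+1$, with each nonzero $b_j$ equal to the integer nearest to $Z_j$. The penalty is $\pen(0)=0$, and $\pen(b)=\ell/\tau+\sum_{b_j\ne0}(\tau^2/2+|b_j|)$ for $b\neq0$.

Effects of intermediate size are handled by a statistic of the type of Berk and Jones (1979). Let $n_u=\#\{j\in I:|Z_j|>u\}$ and $q_u=\P(|\xi_0|>u)$. Let $\kl(y,\mu)=y\log(y/\mu)-y+\mu$ for $y\ge\mu$, and $0$ otherwise. With $\|R_I\|$ the operator norm, set
\begin{equation}
T_2(I)=\max_{u=1,\dots,u_*}\frac{\kl(n_u,Lq_u)}{\|R_I\|},\qquad H(I)=\min\big[2\ell,\max\{T_1(I),T_2(I)\}\big].
\end{equation}
H-SCAN selects $I$ if $H(I)>h$. The threshold $h$ is the $(1-\alpha)$th null quantile of $\max_IH(I)$, which can be simulated as for Q-SCAN.

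\section{Asymptotic Properties of the Scan Procedures}

All limits are as $p\to\infty$. We measure the range of LD by
$M_p=\max_j\#\{k:|R_{jk}|>(L_{\max}\ell)^{-2}\}$, and use the following conditions.
\begin{itemize}
\item[(A)] $\|R_I\|\le K$ for every window $I$.
\item[(B)] $L_{\min}/\ell\to\infty$ and $\log L_{\max}=o(\ell)$.
\item[(C)] $\log M_p=o(\ell)$.
\item[(D)] $\log L_{\max}\le\ell^{1/20}$ and $\log M_p=o(\sqrt\ell)$.
\end{itemize}
Conditions (A)--(C) follow from the assumptions of Theorem 1 of Li, Liu and Lin (2017). They allow nonstationary LD and variants in perfect LD, and do not require distant variants to be independent. Condition (D) allows the window lengths and the LD range to be any power of $\log p$.

\subsection{Uniformly Most Powerful Detection}

\begin{theorem}\label{th:ump}
Assume conditions (A) and (D).
\begin{itemize}
\item[(i)] B-SCAN has family-wise error rate at most $\alpha$. Uniformly in $I$ and $G\in\cG$,
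\[
\P_{I,G}(\text{B-SCAN selects }I)\ge\Pi(I,G)-o(1).
\]
\item[(ii)] Fix $\epsilon>0$. For any test of level $\alpha$, all but $o(p)$ windows $I$ satisfy
\[
\P_{I,G}(\text{the test rejects})\le\alpha+(1-\alpha)\Pi(I,G)+\epsilon\quad\text{for every }G\in\cG.
\]
\end{itemize}
\end{theorem}

The two bounds agree if $\alpha\to0$. For fixed $\alpha$, the bound in (ii) is attained by running B-SCAN at level $1/\ell$ and spending the remaining level on a coin toss. There are about $p$ windows of each length, so (ii) also bounds the average power over locations of a test designed for the true $G$ and $|I|$. Some exceptional windows are unavoidable, because a test may look at one location only. Theorem \ref{th:ump} allows $L_{\min}=1$.

\subsection{Bound of the Threshold of the Hermite Scan}

\begin{theorem}\label{th:thr}
Under conditions (A) and (B), $h\le\ell+o(\ell)$, and all the statistics $H(I)$ can be computed in $p^{1+o(1)}$ operations. If also (D) holds and $L_{\min}\ge\ell^4$, then $h\le\ell+o(\sqrt\ell)$.
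\end{theorem}

\subsection{The Detection Boundary}

Write $\beta_j=m_1+X_j$ for $j\in I$, where $m_1$ is the mean of $G$. Define the damped moments
\[
m_d=m_d(X)=\E\{X^d\omega(X)\}\quad(d\ge2),\qquad \omega(x)=\exp\{-(|x|-\tau/2)_+^2\}.
\]
The \emph{information} in the region is
\begin{equation}\label{eq:K}
\cK=\sum_{d=1}^\infty\frac{m_d^2\,s_d}{2\,d!}+\frac12\sum_{j\in I}(X_j^2-\tau^2)_+ .
\end{equation}
Only the last sum is random. It records which large effects actually occur. Let $\P^\pm_{I,G}$ denote the model in which $\beta$ is drawn as before and $Z\sim N\{(1\pm\epsilon)R\beta,R\}$, with $\cK$ still computed from $\beta$.

\begin{theorem}\label{th:bdy}
Assume conditions (A)--(C) and fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Uniformly in $I$ and $G\in\cG$, \ $\P^+_{I,G}\{\cK\ge\ell,\ H(I)\le h\}\to0$.
\item[(ii)] For any test of level $\alpha$, all but $o(p)$ windows $I$ satisfy
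\[
\P^-_{I,G}(\text{the test rejects})\le\alpha+(1-\alpha)\P_{I,G}(\cK>\ell)+\epsilon\quad\text{for every }G\in\cG.
\]
\end{itemize}
\end{theorem}

Thus the equation $\cK=\log p$ determines the sample size needed to detect a region up to a factor $1+o(1)$, and H-SCAN needs no more.

\subsection{The Exact Power Curve}

For bounded effects and large $p$, the $m_d$ with $d\geq2$ are the ordinary central moments, and the last sum in (\ref{eq:K}) vanishes.

\begin{theorem}\label{th:curve}
Assume conditions (A) and (D), and $L_{\min}\ge\ell^4$. Uniformly in $I$ and in all $G$ supported on $[-K,K]$,
\[
\Pi(I,G)=\Phi\Big(\frac{\cK-\log p}{\sqrt{2\log p}}\Big)+o(1)
\quad\text{and}\quad \P_{I,G}\{H(I)>h\}\ge\Pi(I,G)-o(1).
\]
If $\cK=O(\ell)$, then under $\P_{I,G}$,
\begin{equation}\label{eq:BF}
\log\Lambda_{I,G}=\sum_{d=1}^D\frac{m_d}{d!}\sum_{j\in I}h_d(Z_j)-\cK+o_P(1).
\end{equation}
\end{theorem}

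Here $\Phi$ is the standard normal distribution function. The left side of (\ref{eq:BF}) is the logarithm of an $L$-dimensional integral whose coordinates interact through LD. On the right side, LD enters only through the constant $\cK$.

\section{Power Comparisons}

If all effects equal $\mu$, then $\cK=\mu^2s_1/2$. For independent variants this gives the boundary $\mu=\sqrt{2\ell/L}$ of M-SCAN. If $m_1=0$, then $\E\|R_I\beta_I\|^2=m_2s_2$. With this value of the signal strength, the sufficient condition of Li, Liu and Lin (2017, Theorem 3) says that the term $d=2$ of (\ref{eq:K}) exceeds $\ell$ by a constant factor.

The remaining terms can dominate. Suppose that a fraction $\pi$ of the variants have effects $\pm a$, with $a$ fixed and both signs equally likely. Then
\[
\cK=\frac{\pi^2}2\sum_{j,k\in I}\{\cosh(a^2R_{jk})-1\}.
\]
LD increases the information, as it does for every symmetric $G$. For independent variants with $\cK=\ell$, the term $d=2$ reaches $\ell$ only after the sample size is multiplied by $\sinh(a^2/2)/(a^2/2)$. This factor is $1.8$ at $a=2$ and $10.0$ at $a=3$, and it is unbounded in $a$.

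Finally, let $a$ grow, with $\ell=L^z$, $\pi=L^{-b}$ and $1-4b/3<z<1-b$. Then $\cK=\ell$ gives $a\sim(\sqrt{1-z}-\sqrt{1-z-b})\sqrt{2\log L}$. This is the curve of Chan and Walther (2015), which therefore holds under LD as well.

\section{Discussions}

In a genome-wide scan, the choice among burden, quadratic and sparse tests involves no asymptotic trade-off. One procedure is most powerful against all effect distributions, and (\ref{eq:K}) shows what each type of statistic contributes.

The results have limitations. We have no efficient algorithm for B-SCAN. H-SCAN is fast and attains the boundary throughout $\cG$, but we prove that it attains the exact envelope only in the setting of Theorem \ref{th:curve}. We assume Gaussian scores, known LD, and one region with independent, identically distributed standardized effects. We do not treat estimation of the endpoints, which are not identifiable for very sparse $G$. The error terms decrease slowly in $p$, and finite sample performance remains to be studied.

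\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Arias-Castro, E., Cand\`es, E. J., and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. \emph{Ann. Statist.} 39.
\item Arias-Castro, E., Donoho, D. L., and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51.
\item Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. \emph{Z. Wahrsch. Verw. Gebiete} 47.
\item Bulik-Sullivan, B. K., et al.\ (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. \emph{Nat. Genet.} 47.
\item Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory} 60.
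\item Cai, T. T. and Yuan, M. (2014). Rate-optimal detection of very short signal segments. arXiv:1407.2812.
\item Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. \emph{Ann. Statist.} 43.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.
\item Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280.
\item Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.
\item Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29.
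\item Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.
\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38.
\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\item Jeng, X. J., Cai, T. T., and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. \emph{J. Amer. Statist. Assoc.} 105.
\item Kong, A., Liu, J. S., and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. \emph{J. Amer. Statist. Assoc.} 89.
\item Li, Z., Liu, Y., and Lin, X. (2017). Simultaneous detection of signal regions using quadratic scan statistics with applications in whole genome association studies. arXiv:1710.05021.
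\item Neyman, J. (1937). ``Smooth test'' for goodness of fit. \emph{Skand. Aktuarietidskr.} 20.
\item Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\item Wang, F., Zhang, W., and Yao, F. (2025). Computationally efficient whole-genome signal region detection for quantitative and binary traits. arXiv:2501.13366.
\item Wu, M. C., et al.\ (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. \emph{Am. J. Hum. Genet.} 89.
\item Wu, Z., et al.\ (2014). Detection boundary and higher criticism approach for rare and weak genetic effects. \emph{Ann. Appl. Stat.} 8.
\item Zhang, W., Wang, F., and Yao, F. (2023). Fast signal region detection with application to whole genome association studies. arXiv:2305.08172.
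\item Zheng, Z. and Wang, Y. (2026). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
\end{list}}

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

We prove uniform statements along an arbitrary sequence $(I,G)$, and pass to subsequences freely. Except in Lemma \ref{le:env}, vectors are indexed by $I$, we write $R$ for $R_I$, and $\xi\sim N(0,R)$ is the noise. The variable $\xi_0$ is independent of everything else and has density $\phi$. Constants $C$ may change from line to line.

Condition (A) gives $R^2\preceq KR$, so $\sum_kR_{jk}^2\le K$ and $\|R\one\|^2\le Ks_1$. By Schur's theorems, the entrywise powers of $R$ are positive semidefinite with norm at most $K$. Hence $0\le s_d\le KL$, with $s_d\ge L$ for even $d$, and expansion in Hermite polynomials gives
\begin{equation}\label{eq:var}
\Var\sum_jf_j(\xi_j)\le K\sum_j\Var f_j(\xi_j).
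\end{equation}
For a convex function $F$ of independent variables bounded by $b$, the Efron--Stein inequality gives
\begin{equation}\label{eq:es}
\Var F\le4b^2\,\E\|\nabla F\|^2 .
\end{equation}
Let $\Lambda_W$ be the likelihood ratio of $Z$ given a latent variable $W$. If $\rho\ge0$ and $\E_W\rho(W,z)\le1$ for every $z$, then under the alternative,
\begin{equation}\label{eq:rho}
\E\{\Lambda\,\rho(W,Z)/\Lambda_W\}=\E_0\{\Lambda\,\E_W\rho(W,Z)\}\le1 .
\end{equation}
For a scalar random variable $c$, let $w_c(y)=\E e^{cy-c^2/2}$ be the density of $c+\xi_0$ relative to $\phi$. We begin with four lemmas.

\begin{lemma}[Anti-concentration of Bayes factors]\label{le:anti}
For $1\le x<x'$, \ $\P_{I,G}(x<\log\Lambda\le x')\le(x'-x)/\sqrt x$.
\end{lemma}

\begin{proof}
Ehrhard (1983) proved that $\Phi^{-1}\circ\gamma_0$ is concave under Minkowski combinations of convex sets, where $\gamma_0$ is the standard Gaussian measure. Under $\P_0$, $\log\Lambda$ is a convex function of a standard Gaussian vector. As in Paouris and Valettas (2018), we apply the inequality to its sublevel sets. This shows that the null quantile $q(z)$ of $\log\Lambda$ at level $\Phi(z)$ is convex and nondecreasing in $z$.

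Let $s=q'(z)$. Bounding $q$ below by its tangent gives $1=\E e^{q(\xi_0)}\ge e^{q(z)-sz+s^2/2}$. Thus $q(z)\le sz-s^2/2$ and $e^{q(z)}\phi(z)\le\phi(z-s)$. Suppose $q(z)>x$, so that $s>0$. If $s\ge\sqrt x$, then $\phi(z-s)\le s/\sqrt x$. Otherwise $z-s\ge x/s-s/2\ge x/(2s)$, and the bound $\phi(u)\le1/(4u)$ gives the same conclusion. The probability in the lemma is therefore
\[
\int_{x<q\le x'}e^{q}\phi\,dz\le x^{-1/2}\int_{x<q\le x'}q'\,dz\le(x'-x)/\sqrt x.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:env}
Fix $\epsilon>0$ and let $p$ be large. For any test $\varphi$ of level $\alpha$ and any $y\ge1$, all but at most $yM_pL_{\max}^3\ell$ windows satisfy
$\E_{I,G}\varphi\le\alpha+(1-\alpha)\P_{I,G}(\Lambda>y)+\epsilon$ for every $G\in\cG$.
\end{lemma}

\begin{proof}
Suppose that $n$ windows fail, and choose a violating $G$ for each. Put $A=y\sqrt\ell$ and $f_I=\Lambda/(1+\Lambda/A)$. Then
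\[
\E_{I,G}\varphi\le\E_0(\varphi f_I)+1-\E_0f_I\le\alpha+(1-\alpha)(1-\E_0f_I)+\Cov_0(\varphi,f_I),
\]
and $1-\E_0f_I=\E_{I,G}\{\Lambda/(A+\Lambda)\}\le\P_{I,G}(\Lambda>y)+\ell^{-1/2}$. So the average $\bar f$ of these $f_I$ has $\Cov_0(\varphi,\bar f)\ge\epsilon/2$.

Call $I$ and $I'$ linked if $|R_{jk}|>(L_{\max}\ell)^{-2}$ for some $j\in I$ and $k\in I'$. Each window is linked to at most $M_pL_{\max}^3$ windows, and $\Var_0f_I\le A$. For an unlinked pair, let $\E^{(s)}$ be the null expectation with the cross-covariance of $Z_I$ and $Z_{I'}$ multiplied by $s\in[0,1]$. Since $|\partial_jf_I|\le K\sqrt\ell f_I$, Gaussian integration by parts gives
\[
\frac d{ds}\E^{(s)}(f_If_{I'})=\sum_{j\in I,k\in I'}R_{jk}\E^{(s)}(\partial_jf_I\,\partial_kf_{I'})\le\frac{K^2}\ell\E^{(s)}(f_If_{I'}).
\]
Their covariance is thus at most $e^{K^2/\ell}-1$. Hence $\epsilon^2/4\le\Var_0\bar f\le AM_pL_{\max}^3/n+o(1)$, which gives the bound on $n$.
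\end{proof}

\begin{lemma}\label{le:mgf}
Let $F$ be a centered $C^2$ function of a standard Gaussian vector $g$, with $\|\nabla^2F\|\le\kappa\le1/4$ and $\sigma^2=\E\|\nabla F\|^2$. Then $|\log\E e^F-\Var(F)/2|\le4\kappa\sigma^2$.
\end{lemma}

\begin{proof}
We use a Stein kernel, as in Chatterjee (2009). Put $b(x)=\int_0^1\E\nabla F(rx+\sqrt{1-r^2}g)\,dr$ and $\Gamma=b^T\nabla F$. Both $b$ and $\nabla F$ are $\kappa$-Lipschitz with $L^2$ norm at most $\sigma$. Let $\psi(s)=\log\E e^{sF}$ for $s\in(0,1]$, and let $y$ be the mean of $\Gamma$ under the law tilted by $e^{sF}$. The Gaussian covariance identity gives $\E\Gamma=\Var F\le\sigma^2$ and $\psi'(s)=sy$.

The tilted law has relative entropy $s\psi'(s)-\psi(s)\le y$. By the transportation inequality of Talagrand (1996), it can be coupled with $g$ at mean squared distance at most $2y$. Therefore
\[
|y-\Var F|\le2\kappa\sigma\sqrt{2y}+2\kappa^2y\le2\kappa(\sigma^2+y).
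\]
This gives $y\le3\sigma^2$, and then $|y-\Var F|\le8\kappa\sigma^2$. Now integrate $\psi'$.
\end{proof}

\begin{lemma}[Successive cancellation]\label{le:sc}
If the effects are independent copies $\zeta_j$ of a bounded variable $\zeta$, then
$\E\log\Lambda\le\sum_j\E\log w_\zeta\big(\xi_0+\sum_{k\ge j}R_{jk}\zeta_k\big)$.
\end{lemma}

\begin{proof}
Put $Y_j=Z_j-\sum_{k<j}R_{jk}\zeta_k$. Then $\cL_\zeta(Z)=\prod_j\exp(\zeta_jY_j-\zeta_j^2/2)$. For fixed $Z$, the ratio $\rho=\cL_\zeta(Z)/\prod_jw_\zeta(Y_j)$ has prior mean one, as we see by integrating out the $\zeta_j$ from last to first. Apply (\ref{eq:rho}) and Jensen's inequality, and note that $Y_j=\xi_j+\sum_{k\ge j}R_{jk}\zeta_k$ under the alternative.
\end{proof}

\subsection*{Uniformly Most Powerful Detection}

\begin{proof}[Proof of Theorem \ref{th:ump}]
For (ii), apply Lemma \ref{le:env} with $y=p/(M_pL_{\max}^3\ell^2)$. By (D), $\log y=\ell-o(\sqrt\ell)$, so Lemma \ref{le:anti} gives $\P(\Lambda>y)=\Pi+o(1)$.

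For (i), the error rate follows from $\E_0B(I)=1$ and the inequalities of Markov and Boole. By (D), the logarithm of the threshold is $\ell+o(\sqrt\ell)$, and $\log|\cP|=O(k\log Q)=O(\ell^{9/20})$. Put $a=\ell^{1/3}$, and call an effect outlying if it differs from a fixed median of $G$ by more than $a$.

\emph{Case 1: the expected number of outlying effects is at most $k/2$.} With probability tending to one there are at most $k$ of them. Condition on their positions and values. The other effects are independent with a common law $G'$ supported on an interval of length $2a$.

We can generate $Z$ from $\beta+g/\sqrt K$, with $g$ standard Gaussian, by multiplying by $R$ and adding independent $N(0,R-R^2/K)$ noise. So it suffices to approximate the law of each $\beta_j+g_j/\sqrt K$ within $o(1/L)$ in total variation. We do this by matching moments, following Ghosal and van der Vaart (2001).

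Split the support of $G'$ into unit cells and put $r=\lceil\log Q\rceil$. By Carath\'eodory's theorem, the mass and first $r$ moments on each cell are matched by $r+1$ atoms in the cell. Expanding the normal density in Hermite polynomials about a point of each cell bounds the resulting error by $(\sum_{d>r}K^d/d!)^{1/2}=o(1/Q)$. There are $O(ar)=o(k)$ atoms in all. Rounding their positions and masses adds $O(k/Q)=o(1/L)$, and rounding an outlying value adds $O(1/Q)$.

Thus $\P_{I,G}$ is within $o(1)$ of a convex combination of the laws given by $\cP$. For every event $\mathcal A$ determined by $Z$, it follows that $\P_{I,G}(\mathcal A)\le|\cP|\,\E_0\{B(I);\mathcal A\}+o(1)$. Taking $\mathcal A=\{B(I)<\Lambda/(\ell|\cP|)\}$ shows that $\log B(I)\ge\log\Lambda-o(\sqrt\ell)$ with probability tending to one. Lemma \ref{le:anti} completes this case.

\emph{Case 2: the expected number exceeds $k/2$.} Let $\beta'$ be an independent copy of $\beta$, and put $x_j=|\beta_j-\beta_j'|/2$. Then $\beta_j=(\beta_j+\beta_j')/2+\sigma_jx_j$, where the $\sigma_j$ are fair signs independent of the midpoints and of $x$. The expected number of $j$ with $x_j>a/2$ is at least $k/4$. With probability tending to one, we can therefore choose a set $J$ of $\lfloor k/5\rfloor$ such indices, using $x$ alone.

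Given everything except $\sigma_J$, the norm $\|Z_J\|$ has second moment at least $|J|a^2/4\gg\ell$, and variance $O(\ell)$ by (\ref{eq:es}). So $\|Z_J\|/\sqrt\ell\to\infty$ in probability. Let $b$ be $\sqrt\ell Z_J/\|Z_J\|$, rounded toward zero to the grid. The point mass at $b$ belongs to $\cP$, so
$\log B(I)\ge(\sqrt\ell-1)\|Z_J\|-K\ell-\log|\cP|\gg\ell$.
\end{proof}

\subsection*{Bound of the Threshold}

\begin{proof}[Proof of Theorem \ref{th:thr}]
We use the standard facts $|\He_d(z)|\le(|z|+\sqrt d)^d$, $\He_d'=d\,\He_{d-1}$ and $\|\He_d\|_4\le3^{d/2}\sqrt{d!}$, with norms taken under $\phi$. Since $D=o(\tau^2)$ and $\P(|\xi_0|>3\tau)\le N^{-9}$, they give, uniformly in $d\le D$,
\begin{equation}\label{eq:clip}
\|h_d''\|_\infty\le\sqrt{d!}\,N^{o(1)},\qquad \|h_d-\He_d\|_2+\|h_d'-\He_d'\|_2\le\sqrt{d!}\,N^{-2}.
\end{equation}
Let $V=(V_d(\xi))_{d\le D}$, and let $F=a^TV$ with $\|a\|\le2\sqrt\ell$. View $F$ as a function of $g$, where $\xi=R^{1/2}g$. Its Hessian has norm at most $N^{-1/3+o(1)}$. If each $h_d$ is replaced by $\He_d$, orthogonality gives $\Var F\le\|a\|^2$ and $\E\|\nabla F\|^2\le D\|a\|^2$. By (\ref{eq:var}) and (\ref{eq:clip}), this replacement changes $F$ and $\nabla F$ by at most $\sqrt\ell/N$ in $L^2$. Lemma \ref{le:mgf} then yields $\log\E e^F\le\|a\|^2/2+\ell N^{-1/4}$ for large $p$.

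Project $V$ onto the ball of radius $2\sqrt\ell$ and round toward zero. This gives $a\in\mathbb Z^D$ in the ball with $\min(2\ell,\|V\|^2/2)\le a^TV-\|a\|^2/2+D/2$. By volume, the ball contains at most $(C\ell/D)^{D/2}$ integer points. Hence
\[
\log\E\exp\{\min(2\ell,\|V\|^2/2)\}\le r_I:=\ell N^{-1/4}+D\log(C\ell/D).
\]
For fixed $b$ and any $f\geq0$, $\E_0\{\cL_b(Z)f(Z-Rb)\}=\E f(\xi)$. The sum of $e^{-\pen(b)}$, over all integer vectors whose nonzero entries have absolute value at least $\tau$, is at most $1+e^{-\ell/\tau}(1+Ce^{-\tau}/N)^L\le2$. Therefore $\E_0e^{T_1(I)}\le2e^{r_I}$.

Chen et al.\ (2015, Theorem 1) proved that $\E\prod_jf_j(\xi_j)\le\prod_j\{\E f_j(\xi_j)^\kappa\}^{1/\kappa}$ for $f_j\ge0$ and $\kappa=\|R\|$. Thus $\log\E_0e^{sn_u}\le Lq_u(e^{\kappa s}-1)/\kappa$, and Chernoff's bound gives $\P_0\{T_2(I)>x\}\le u_*e^{-x}$. Altogether,
\begin{equation}\label{eq:null}
\P_0\{H(I)>x\}\le(2e^{r_I}+u_*)e^{-x}.
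\end{equation}
There are at most $pL_{\max}$ windows. Both $r_I$ and $\log L_{\max}$ are $o(\ell)$ under (B), and $o(\sqrt\ell)$ under the additional assumptions. This proves the two bounds on $h$.

Finally, $Lq_{u_*}\le\ell e^{-\tau}$. If $n_{u_*}>\ell/\sqrt\tau$, then $T_2(I)\ge2\ell$ for large $p$, and $T_1(I)$ need not be computed. Otherwise there are at most $2^{\ell/\sqrt\tau}=p^{o(1)}$ candidates $b$, each with cost polynomial in $L_{\max}=p^{o(1)}$.
\end{proof}

\subsection*{The Detection Boundary}

Let $\Psi(x)=e^{x^2/2}\omega(x)$ for $|x|\le\tau$, and $\Psi(x)=\sqrt N$ otherwise. It is nondecreasing in $|x|$, and $(\log\Psi)'$ is $1$-Lipschitz and vanishes at zero. Direct calculation gives
\begin{equation}\label{eq:psi}
\max\{e^{x^2/2}\omega(x),\ \sqrt Ne^{-(\tau-|x|)_+^2/2}\}\le\Psi(x)\le\sqrt N,\qquad \Psi(x+y)\le e^{|x|+1}\Psi(x)\quad(|y|\le1).
\end{equation}
Call a sequence of variables $c$ \emph{tame} if $\E c=0$ and $\E\{c^2e^{\lambda|c|}\Psi(c)\}=O(N^{-1/2})$ for every fixed $\lambda$. Let $\|\cdot\|_*$ be the $L^2(\phi)$ norm restricted to $|y|\le\tau+1$. Below, $d_0\geq1$ is a fixed integer, and constants divided by a power of $d_0$ do not depend on it.

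\begin{lemma}\label{le:tame}
Let $c=\sum_kr_k\zeta_k$, where the $\zeta_k$ are independent copies of a tame $\zeta$, $|r_k|\le1$ and $\sum_kr_k^2\le K$. Uniformly in the $r_k$:
\begin{itemize}
\item[(a)] $c$ is tame, and $\E c^d=\E\zeta^d\sum_kr_k^d+O(1/N)$ for fixed $d\ge2$;
\item[(b)] $\E\{(c+\xi_0)^2;|c+\xi_0|>\tau+1\}=o(1/N)$;
\item[(c)] $\|w_c-\sum_{d=0}^{d_0}(\E c^d)\He_d/d!\|_*\le CN^{-1/2}/d_0$ for large $p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $S$ be a partial sum and $x=r_k\zeta_k$ the next term. Since $\E e^{\pm\lambda x}\le1+Cr_k^2N^{-1/2}$, we have $\E\cosh(\lambda S)-1=O(N^{-1/2})$ for every $\lambda$. Hence $\E(S^2e^{\lambda|S|})=O(N^{-1/2})$ for every $\lambda$.

The function $\Theta(y)=\{\cosh(\lambda y)-1\}\Psi(y)$ has $|\Theta''(y)|\le Ce^{(\lambda+1)|y|}\Psi(y)$ almost everywhere. Between $S$ and $S+x$, (\ref{eq:psi}) gives $\Psi\le e^{|x|+1}\Psi(x)+\sqrt NS^2$. As $x$ is centered and independent of $S$, Taylor's formula gives
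\[
\E\Theta(S+x)-\E\Theta(S)\le C\,\E\big[x^2e^{(\lambda+1)(|S|+|x|)}\{e^{|x|}\Psi(x)+\sqrt NS^2\}\big]\le Cr_k^2N^{-1/2}.
\]
Summing over $k$ shows that $c$ is tame. The moment formula follows from additivity of cumulants, because the $d$th moment and cumulant of a tame variable differ by $O(1/N)$.

(b) Given $c$, the expectation is at most $C(\tau^2+c^2)\exp\{-(\tau+1-|c|)_+^2/2\}$. The range $|c|\le1/2$ contributes $O(\tau^2e^{-\tau/2}/N)$. The range $1/2<|c|\le\tau/4$ contributes $O(\tau^2N^{-9/16}N^{-1/2})$. By (\ref{eq:psi}), the rest contributes at most $CN^{-1/2}\E\{c^2\Psi(c);|c|>\tau/4\}=o(1/N)$.

(c) By Minkowski's inequality, it suffices to bound the norm by $c^2e^{|c|}\Psi(c)/d_0$ for nonrandom $c$. For $|c|\le\tau/2$, this follows from
\begin{equation}\label{eq:tail}
\sum_{d>d_0}c^{2d}/d!\le c^4e^{c^2}/d_0^2 .
\end{equation}
For $|c|>\tau/2$, we have $\|w_c\|_*^2\le\exp\{c^2-(2|c|-\tau-1)_+^2/2\}\le e^{2|c|}\Psi(c)^2$, and the polynomial has norm $O(|c|^{d_0})$. This suffices because $\tau\to\infty$.
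\end{proof}

Now fix $t,\gamma\in(0,1)$ with $t(1+\gamma)<1$, and let the $X_j$ be independent copies of a centered variable $X$. Put
\[
J=\{j:|X_j|>(1+\gamma)\tau\},\quad \pi=\P(j\in J),\quad X^s_j=X_j1(j\in J),\quad \cE=\E\|X^s\|^2 .
\]
Let $\mu=\E(X_j\mid j\notin J)$ and $\zeta_j=(X_j-\mu)1(j\notin J)$. Given $(J,X^s)$, the $\zeta_j$ with $j\notin J$ are independent copies of a centered variable $\zeta$.

\begin{lemma}\label{le:split}
(a) If $\pi\to0$, then $(X^s)^TRX^s=\|X^s\|^2+o_P(\cE)$ and $\one^TRX^s=o_P(\sqrt{s_1\cE})$.

(b) Suppose that
\begin{equation}\label{eq:dilute}
\E\{X^2e^{-5|X|}\Psi(X)\}=O(N^{-1/2}),\qquad \cE=O(\ell).
\end{equation}
Then $L\pi=O(\ell/\tau^2)$, $L\mu^2=o(\ell)$, and $t\zeta$ is tame. For fixed $d\ge2$ and $s\in\{t,1\}$, $m_d(sX)=s^d\E\zeta^d+o(N^{-1/2})$. For large $p$, $\sum_{d>d_0}m_d(tX)^2/d!\le C/(Nd_0^2)$.
\end{lemma}

\begin{proof}
(a) By the Cauchy--Schwarz inequality, $\|\E X^s\|^2\le\pi\cE$, so we may center $X^s$. The off-diagonal part of the quadratic form then has mean zero and variance at most $2K\cE^2/L$. The linear form has variance at most $Ks_1\cE/L$.

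(b) We have $L\pi\le\cE/\tau^2$ and $L\mu^2\le C\pi\cE$. The ratio $x^{-2}\log\{\Psi(x)/\Psi(tx)\}$ depends only on $|x|/\tau$. As a function of $|x|/\tau$, it is continuous and positive on $(0,1+\gamma]$ and constant near zero. So $\Psi(tx)\le e^{-\delta x^2}\Psi(x)$ for $|x|\le(1+\gamma)\tau$, with $\delta>0$ fixed. By (\ref{eq:dilute}), for every $\lambda$,
\begin{equation}\label{eq:weak}
\E\{X^2e^{\lambda|X|}\Psi(tX);|X|\le(1+\gamma)\tau\}=O(N^{-1/2}).
\end{equation}
Since $\mu=o(N^{-1/2})$, this and (\ref{eq:psi}) show that $t\zeta$ is tame.

By (\ref{eq:weak}), the range $\tau/2<|X|\le(1+\gamma)\tau$ contributes $o(N^{-1/2})$ to any fixed moment. Larger values contribute $O(\tau^d\pi)=o(N^{-1/2})$ to $m_d(sX)$. This gives the moment formula. Finally, by Minkowski's inequality, (\ref{eq:psi}) and (\ref{eq:tail}), the square root of the last sum is at most $\E\{X^2\Psi(tX);|X|\le(1+\gamma)\tau\}/d_0+\sqrt N\pi$.
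\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bdy}(i)]
In this proof, write the actual effects as $\theta=(1+\epsilon)\beta=\bar\theta\one+X$ with $X$ centered. Take $t=1/(1+\epsilon)$ and $\gamma=\epsilon/2$, so that $\cK$ is computed from $t\bar\theta$ and $tX$. Steps 1--3 dispose of cases in which $H(I)=2\ell$ with probability tending to one.

\emph{Step 1: the mean and the variance.} The statistic $V_1(Z)$ has mean $\bar\theta\sqrt{s_1}$ and variance $O(\ell)$. So we may assume $\bar\theta^2s_1=O(\ell)$. Next, $\E\|R\theta\|^2\ge L\E X^2$, and $\Var\|R\theta\|=O(\ell)$ by (\ref{eq:es}). Also $\|Z\|^2-L=\|R\theta\|^2+O_P(\|R\theta\|+\sqrt L)$. If $\sqrt N\E X^2\to\infty$, it follows that $V_2(Z)/\sqrt\ell\to\infty$. So we may assume $\E X^2=O(N^{-1/2})$. Then $\eta_j=(R\theta)_j-X_j$, which is independent of $X_j$, satisfies $\sum_j\E\eta_j^2=o(L)$.

\emph{Step 2: intermediate effects.} Suppose $\sqrt N\,\E\{X^2e^{-5|X|}\Psi(X)\}\to\infty$. Splitting the range of $|X|$ at the integers and using (\ref{eq:psi}), we find $a\in[1,\tau]$ with
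\[
\sqrt N\,\pi_a\Psi(a)e^{-3a}\to\infty,\qquad \pi_a=\P(|X|\ge a).
\]
Then $L\pi_a\to\infty$, and $a\to\infty$ by Step 1. The expected number of $j$ with $|X_j|\ge a$ and $|\eta_j|>1$ is $o(L\pi_a)$. So with probability tending to one, at least $L\pi_a/2$ indices have $|(R\theta)_j|\ge a-1$. Condition on such a $\theta$.

Put $u_0=\min(2a,\tau)$, $u=\lceil u_0\rceil$ and $q=e^{-u_0^2/2}\ge\max(q_u,1/N)$. Every index has $\P(|Z_j|>u)\ge q_u$. For the indices just found, this probability is at least
\[
\phi(u_0-a+3)\ge C^{-1}\sqrt q\,\Psi(a)e^{-3a}\ge2q_u .
\]
Here we used $e^{-(u_0-a)^2/2}=\sqrt q\,\Psi(a)$ and $\Psi(a)\ge e^{a^2/4}$. Hence $\Delta=\E n_u-Lq_u\gg\sqrt{Lq\ell}\ge\ell$. By (\ref{eq:var}), $\Var\,n_u\le K(Lq+\Delta)=o(\Delta^2)$. Since $\kl(y,m)\ge(y-m)^2/(2y)$ for $y\ge m$, we get $T_2(I)/\ell\to\infty$. So we may assume the first part of (\ref{eq:dilute}).

\emph{Step 3: large effects.} By Step 1, $\pi\to0$. Let $b$ be the candidate supported on $\{j\in J:|Z_j|>u_*\}$. The error $e_j=Z_j-X_j$ is independent of $X_j$, and $\sum_j\E e_j^2=O(L)$. For $j\in J$ we have $|b_j-X_j|\le C(1+|e_j|)$. Indeed, if $b_j=0$, then $|e_j|\ge|X_j|-u_*\ge|X_j|/C$. Thus $\|b-X^s\|^2$ and $\sum_{j\in J}e_j^2$ have expectations $O(L\pi)=O(\cE/\tau^2)$. Also $\pen(b)\le\ell/\tau+|J|\tau^2/2+\|b\|^2/\tau$. With Lemma \ref{le:split}(a), this gives
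\begin{equation}\label{eq:strong}
\log\cL_b(Z)-\pen(b)\ge\frac12\sum_{j\in J}(X_j^2-\tau^2)-o_P(\cE+\ell).
\end{equation}
The sum is at least a fixed multiple of $\|X^s\|^2$, which has mean $\cE$ and variance $O(\ell\cE)$. If $\cE/\ell\to\infty$, then $T_1(I)/\ell\to\infty$. So we may assume all of (\ref{eq:dilute}).

\emph{Step 4: the Hermite terms.} Write $Z-Rb=y+v+R\delta$, where
\[
y=\xi+c,\qquad c=R\zeta,\qquad v=\bar\theta R\one,\qquad \delta=X^s-b+\mu\one_{J^c}.
\]
Then $\|v\|^2=O(\ell)$ and $\|\delta\|^2=o_P(\ell)$, so $V_1(Z-Rb)=\bar\theta\sqrt{s_1}+o_P(\sqrt\ell)$. We claim that for fixed $d\ge2$, with $\mu_d=\E\zeta^d$,
\begin{equation}\label{eq:herm}
\sum_jh_d\{(Z-Rb)_j\}=\mu_ds_d+o_P(\sqrt{L\ell}).
\end{equation}
Condition on $J$. By Lemma \ref{le:tame}(a), each fixed absolute moment of $c_j$ of order at least two is $O(N^{-1/2})$. For nonrandom $x$, the quantities $\E h_d(x+\xi_0)$ and $\E h_d'(x+\xi_0)$ differ from $x^d$ and $dx^{d-1}$ by at most $C\{1/N+|x|^d1(|x|>\tau)\}$. Applying (\ref{eq:var}) given $c$, and the Cauchy--Schwarz inequality to the second conditional mean, we obtain
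\[
\sum_jh_d(y_j)=\sum_jc_j^d+o_P(\sqrt{L\ell}),\qquad \sum_jv_jh_d'(y_j)=o_P(\sqrt{L\ell}).
\]
The other terms in the Taylor expansion about $y$ are $\sum_jh_d'(y_j)(R\delta)_j=o_P(\sqrt{L\ell})$ and a remainder $O_P(N^{o(1)}\ell)=o_P(\sqrt{L\ell})$.

By Lemma \ref{le:tame}(a), $\E\sum_jc_j^d=\mu_ds_d+O(\ell+|J|)$. To bound the variance, expand $\Cov(c_j^d,c_{j'}^d)$ in products of joint cumulants. Each product has at least one factor involving both indices. Such a factor is a bounded multiple of $\sum_{k\notin J}R_{jk}^rR_{j'k}^{r'}$ with $r,r'\ge1$, which is a matrix in $(j,j')$ of norm at most $K^2$. The other factors are bounded and depend on one index only. The operator norm is submultiplicative for entrywise products, so $\Var\sum_jc_j^d=O(L)$. This proves (\ref{eq:herm}).

For any real $m$ and any $z$,
\begin{equation}\label{eq:dual}
\frac12V_d(z)^2\ge\frac m{d!}\sum_jh_d(z_j)-\frac{m^2\tilde s_d}{2\,d!}.
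\end{equation}
Take $m=\mu_d=O(N^{-1/2})$, and combine (\ref{eq:strong}) with (\ref{eq:herm}). This gives
\[
H(I)\ge\min\Big\{2\ell,\ \frac{\bar\theta^2s_1}2+\sum_{d=2}^{d_0}\frac{\mu_d^2s_d}{2\,d!}+\frac12\sum_{j\in J}(X_j^2-\tau^2)\Big\}-o_P(\ell).
\]
Note that $t|X_j|>\tau$ implies $j\in J$. By Lemma \ref{le:split}(b), the second entry of the minimum is therefore at least $(1+\epsilon)^2\cK-C\ell/d_0^2-o(\ell)$. Choose $d_0$ large and apply Theorem \ref{th:thr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bdy}(ii)]
Now $X=\beta-m_1\one$, $t=1-\epsilon$ and $\gamma=\epsilon$. Let $\Lambda$ be the Bayes factor for the effects $t\beta$. By Lemma \ref{le:env} with $y=p^t$, it suffices to show that $\P^-(\cK\le\ell,\ \log\Lambda>t\ell)\to0$. We may assume that $\P(\cK\le\ell)$ is bounded away from zero.

\emph{Step 1: condition (\ref{eq:dilute}) holds.} The random sum in (\ref{eq:K}) has variance at most $C\ell$ times its mean. By Chebyshev's inequality, its mean is $O(\ell)$. So $\cE=O(\ell)$ and $\P(|X|>\tau+1)=O(1/N)$.

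The series in (\ref{eq:K}) is at most $\ell$. Hence $m_1^2s_1\le2\ell$ and $m_2=O(N^{-1/2})$. For an independent copy $X'$, the even terms give
\[
\E[\{\cosh(XX')-1\}\omega(X)\omega(X')]\le2/N .
\]
If $|x|,|x'|\in(i,i+1]$ with $i\ge1$, then $\cosh(xx')-1\ge C^{-1}e^{(x^2+x'^2)/2}$. So $\E\{e^{X^2/2}\omega(X);i<|X|\le i+1\}\le CN^{-1/2}$ uniformly in $i$. Since $\Psi(x)\le2e^{x^2/2}\omega(x)$ for $|x|\le\tau+1$, summing over $i$ proves (\ref{eq:dilute}).

\emph{Step 2: the effects outside $J$.} Condition on $J$, and fix $t'>t$ with $t'(1+\gamma)<1$. Let $\kappa(s)$ be the expected log Bayes factor in the model with effects $s\zeta_j$, $j\notin J$. For $s\in\{t,t'\}$, the variable $s\zeta$ is tame. To evaluate the $j$th term in Lemma \ref{le:sc}, put $c=s\sum_{k\ge j}R_{jk}\zeta_k$, $u=w_{s\zeta}-1$ and $v=w_c-1$. The term equals $\int(1+v)\log(1+u)\,\phi$.

Since $\log(1+u)\le y^2/2$, the range $|y|>\tau+1$ contributes at most $o(1/N)$, by Lemma \ref{le:tame}(b). The same lemma gives $\int_{|y|\le\tau+1}u\phi=o(1/N)$. On a fixed interval $[-A,A]$, both $u$ and $v$ are $O(N^{-1/2})$, by Taylor's formula in the centered shift. Using $\log(1+u)\le u$ elsewhere, we bound the term by
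\[
\int_{|y|\le\tau+1}uv\,\phi-\frac12\int_{-A}^Au^2\phi+o(1/N).
\]
Apply Lemma \ref{le:tame}(a) and (c), with $A$ large in terms of $d_0$. The bound becomes
\[
\sum_{d=2}^{d_0}\frac{s^{2d}(\E\zeta^d)^2}{d!}\Big(\sum_{k\ge j,\,k\notin J}R_{jk}^d-\frac12\Big)+\frac C{Nd_0}.
\]
The brackets sum over $j\notin J$ to $s_d/2+O(|J|)$, and to at most $KL$. By Lemma \ref{le:split}(b),
\begin{equation}\label{eq:kl}
\kappa(t)\le t^2\sum_{d\ge2}\frac{m_d^2s_d}{2\,d!}+\frac{C\ell}{d_0}+o_P(\ell),\qquad \kappa(t')=O(\ell).
\end{equation}

Let $\Lambda_J$ be this Bayes factor at $s=t$. Its logarithm is a convex function $f$ of $tS+g$, where $S=R^{1/2}\zeta$ and $\xi=R^{1/2}g$, and $\nabla f=t\,\E(S\mid tS+g)$. The identity of Guo et al.\ (2005) gives $d\kappa/d(s^2)=\E\|\E(S\mid sS+g)\|^2/2$, which is nondecreasing in $s$. So $\E\|\nabla f\|^2\le C\kappa(t')=O(\ell)$. By (\ref{eq:es}) and the Gaussian Poincar\'e inequality, $\Var\log\Lambda_J=O(\tau^2\ell)$. This is $o(\ell^2)$ by (B). Hence $\log\Lambda_J=\kappa(t)+o_P(\ell)$.

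\emph{Step 3: the cost of not knowing $J$.} Put $a=t(m_1\one+X^s+\mu\one_{J^c})$, so that $t\beta=a+t\zeta$. Given $W=(J,X^s)$, the likelihood ratio is $\cL_a(Z)\Lambda_J(Z-Ra)$, and Step 2 applies to its second factor. By Lemma \ref{le:split},
\[
\log\cL_a(Z)=a^TRa/2+O_P(\sqrt\ell)=t^2(m_1^2s_1+\|X^s\|^2)/2+o_P(\ell).
\]
Let $\cS=\{j:|Z_j|>t\tau+1\}$, $\lambda=N^{t^2}$ and $\rho=\lambda^{|J\cap\cS|}e^{-\pi\lambda|\cS|}$. For fixed $Z$, the prior mean of $\rho$ is at most one.

As in Step 3 of part (i), $Z_j-tX_j$ is independent of $X_j$, and its second moments sum to $O(L)$. So $\E|J\setminus\cS|=O(L\pi/\tau^2)=o(\ell/\tau^2)$. At most $\|Ra\|^2=O_P(\ell)$ indices have $|(Ra)_j|>1$. By Lemma \ref{le:tame}(b) and (c) and the Cauchy--Schwarz inequality,
\[
\P\{|Z_j-(Ra)_j|>t\tau\}\le\lambda^{-1}+C(\lambda N)^{-1/2}+o(1/N)\le C/\lambda .
\]
Thus $\pi\lambda|\cS|=O_P(L\pi)=o_P(\ell)$, and $\log\rho\ge t^2\tau^2|J|/2-o_P(\ell)$. Now (\ref{eq:rho}), Markov's inequality and (\ref{eq:kl}) give
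\[
\log\Lambda\le\log\cL_a+\log\Lambda_J-\log\rho+O_P(1)\le t^2\cK+C\ell/d_0+o_P(\ell).
\]
Since $t^2<t$ and $d_0$ is arbitrary, the proof is complete.
\end{proof}

\subsection*{The Exact Power Curve}

\begin{proof}[Proof of Theorem \ref{th:curve}]
Here $|X|\le2K$ and $|m_d|\le(2K)^{d-2}m_2$ for $d\geq2$, so $\cK\le m_1^2s_1/2+CLm_2^2$. If $\cK/\ell\to\infty$, Step 1 of the proof of Theorem \ref{th:bdy}(i) shows that $H(I)=2\ell$ with probability tending to one. Then $\Pi\to1$, because $\P\{H(I)=2\ell,\Lambda\le p\}\le p\,\P_0\{H(I)=2\ell\}\to0$ by (\ref{eq:null}).

So assume $\cK=O(\ell)$. Then $m_2=O(N^{-1/2})$ and $X$ is tame. Since $N\ge\ell^3$, errors of size $LN^{-3/2+o(1)}=\ell N^{-1/2+o(1)}$ tend to zero. Put
\[
u=w_X-1=\sum_{d\ge2}\frac{m_d}{d!}\He_d,\qquad f=\sum_{d=2}^D\frac{m_d}{d!}h_d,\qquad F=m_1\one^TZ+\sum_jf(Z_j).
\]
We show that $\P_{I,G}$ is close to the law $\P_F$ with density $e^F/\E_0e^F$ relative to $\P_0$.

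\emph{Step 1: one-dimensional estimates.} Let $c=\sum_kr_kX_k$ with coefficients as in Lemma \ref{le:tame}, and let $y=c+\xi_0$. For $|x|\le2K$, we have $\E e^{xr_kX}-1=O(r_k^2x^2N^{-1/2})$. Multiply over $k$, and use $\E u(y)=\E e^{X'c}-1$ and $\E u'(y)=\E(X'e^{X'c})$, where $X'$ is an independent copy of $X$. This gives
\begin{equation}\label{eq:u}
\E u(y)=\sum_{d\ge2}\frac{m_d^2}{d!}\sum_kr_k^d+O(N^{-3/2}),\qquad \E u'(y)=O(1/N).
\end{equation}
The functions $u,u',u'',f,f'$ are bounded at $z$ by $CN^{-1/2}e^{C|z|}$. On $|z|\le3\tau$, the terms of $u$ and $u'$ with $d>D$ sum to $O(\tau^{-D/2})=o(N^{-2})$, and the centering constant in $f$ is $O(N^{-2})$. Bennett's inequality gives $\P(|c|>\tau/2)=o(N^{-6})$, so $\P(|y|>3\tau)=O(N^{-6})$. By H\"older's inequality, $(f-u)(y)$ and $(f'-u')(y)$ are therefore $O(N^{-2})$ in $L^2$. This includes the case $c=0$. Also $\|f''\|_\infty\le N^{-1/2+o(1)}$ by (\ref{eq:clip}).

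\emph{Step 2: three expectations.} By Step 1 and (\ref{eq:var}), $\Var_0F=2\cK+o(1)$. The mean squared gradient of $F$ in Lemma \ref{le:mgf} is $O(\ell)$. Hence
\begin{equation}\label{eq:cgf}
\log\E_0e^{sF}=s^2\cK+o(1)\quad\text{uniformly in }|s|\le2 .
\end{equation}
Under the alternative, $Z=RX+\xi+v$ with $v=m_1R\one$ and $\|v\|^2=O(\ell)$. By Taylor's formula and (\ref{eq:u}), the shift $v$ changes $\E\sum_jf(Z_j)$ by $O(\sqrt{L\ell}/N)+\ell N^{-1/2+o(1)}=o(1)$. So (\ref{eq:u}) gives $\E F=2\cK+o(1)$.

Next, $\log(1+u)\le u-u^2/2+u^3/3$. The bounds of Step 1 and tameness of $c$ give $\E|u(y)|^3=O(N^{-3/2})$. Taylor's formula in $c$ gives $\E u(y)^2=\sum_{d\ge2}m_d^2/d!+O(N^{-3/2})$. The factorization $\cL_\beta(Z)=\cL_{m_1\one}(Z)\cL_X(Z-v)$ separates the mean from the centered effects. Lemma \ref{le:sc} and (\ref{eq:u}) then give
\[
\E\log\Lambda\le\frac{m_1^2s_1}2+\sum_j\sum_{d\ge2}\frac{m_d^2}{d!}\Big(\sum_{k\ge j}R_{jk}^d-\frac12\Big)+o(1)=\cK+o(1).
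\]

\emph{Step 3: conclusion.} The relative entropy of $\P_{I,G}$ from $\P_F$ is
\[
\E\log\Lambda-\E F+\log\E_0e^F\le\cK-2\cK+\cK+o(1)=o(1).
\]
By Pinsker's inequality, their total variation distance tends to zero. Their density ratio therefore tends to one in probability, which is (\ref{eq:BF}).

Pass to a subsequence on which $\cK/\ell\to\sigma^2$. By (\ref{eq:cgf}), $(F-2\cK)/\sqrt{2\ell}$ converges in law to $N(0,\sigma^2)$ under $\P_F$, and hence under $\P_{I,G}$. With (\ref{eq:BF}), this proves the formula for $\Pi$ when $\sigma^2=1$. When $\sigma^2\ne1$, both sides of the formula have the same limit, $0$ or $1$.

Finally, take $b=0$ in $T_1(I)$ and $m=m_d$ in (\ref{eq:dual}). This gives
\[
H(I)\ge\min\{2\ell,\ F-\cK-O(\ell N^{-1/3})\}\ge\min\{2\ell,\ \log\Lambda-O_P(1)\}.
\]
Theorem \ref{th:thr} and Lemma \ref{le:anti} now yield $\P_{I,G}\{H(I)>h\}\ge\Pi(I,G)-o(1)$.
\end{proof}

\end{document}
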